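\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\TTS}{\text{TTS}}

\title{A Direct Proof of Sufficient Optimality Conditions for Ramp Metering in the Monotonic Cell Transmission Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study ramp metering on a freeway described by the monotonic Cell Transmission Model, in which split ratios are constant, demand and supply are monotonic and Lipschitz continuous, and the sampling time obeys the usual stability bounds. Schmitt, Ramesh and Lygeros showed that a metering policy minimizes the Total Time Spent in this model if it keeps every cell nonrestrictive. This means that a cell whose demand holds the flow below capacity has an empty onramp, and a cell whose supply does so has a full one. We prove their theorem, with no additional hypothesis, from one conservation identity and one induction. The metering rates cancel when the cars in a cell and on its onramp are counted together. The resulting identity shows that a competing policy can gain at most as many cars at a cell boundary as it is already behind. The proof needs neither the transformed control system nor the monotonicity lemmas and auxiliary optimal control problems of the original argument.
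\end{abstract}

\section{Introduction} \label{sec:introduction}

In ramp metering, traffic lights on the onramps of a freeway decide how many of the waiting cars may join the mainline. The usual goal is to minimize the Total Time Spent (TTS) by all drivers over a finite horizon. A standard model for this task is Daganzo's Cell Transmission Model (CTM) \cite{daganzo}, with the asymmetric onramps of Gomes and Horowitz \cite{gomes}.

Optimization-based approaches \cite{gomes,como} compute the metering rates centrally, from a forecast of the traffic demand. Local feedback laws such as Alinea \cite{alinea} use no forecast, and Zhang and Levinson \cite{zhang} argued that local rules can nevertheless be close to optimal. Schmitt, Ramesh and Lygeros \cite{srl} gave a rigorous result of this kind for the monotonic CTM (Assumption \ref{ass:ctm} below). They introduced a local property of a cell, called nonrestrictiveness, and proved that TTS is minimal if all cells have this property throughout the horizon \cite[Theorem 1]{srl}.

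Their proof has several stages. The CTM is first rewritten as a control system whose states and inputs are cumulative flows. Its dynamics are shown to be monotonic in the states and, with alternating signs, in the inputs \cite[Lemmas 2 and 3]{srl}. For every cell and time, an auxiliary optimal control problem then defines the largest achievable cumulative flow. A relaxation of the input constraints and a distinction of four cases show that these maxima continue to be attained from one step to the next \cite[Lemma 5]{srl}. Finally, TTS is expressed in the new coordinates.

We know of no other proof of this theorem, although related questions have been treated. Schmitt and Lygeros \cite{sl} extend the cumulative reformulation to networks with concave fundamental diagrams and controlled merges, in order to show that a convex relaxation is exact. Jafari and Savla \cite[Theorem 3]{jafari} show by a backward recursion that it is optimal never to hold traffic back, for piecewise-affine diagrams and networks without merges. That setting excludes onramps joining a mainline.

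The contribution of this work is a shorter proof of the full theorem. We compare the nonrestrictive trajectory directly with one arbitrary competitor, counting each cell together with its onramp. Metering only moves cars within such a pair, so the control inputs disappear in the first line of the proof. What remains is to check that the competitor cannot overtake at any cell boundary, which takes one estimate for demand and one for supply. Two ingredients are retained from \cite{srl}: the idea that nonrestrictiveness maximizes all cumulative flows, and the use of the sampling time bounds to control changes of flow. Cumulative counts are classical in traffic theory \cite{newell}, and comparing two systems along their paths is a familiar technique for queueing networks \cite{adan,tsoucas}.

Section \ref{sec:problem} states the model and the control problem. Section \ref{sec:controller} recalls the feedback law that motivates the theorem, but plays no role in its proof. Section \ref{sec:conditions} proves the theorem and applies it to this feedback law, and Section \ref{sec:conclusions} concludes.

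Throughout, $k \in \{1,\dots,n\}$ indexes cells and $t \in \{0,\dots,T\}$ indexes time, unless stated otherwise. Inequalities between vectors hold componentwise.

\section{Problem formulation} \label{sec:problem}

We use the model of \cite{srl}. Cell $k$ has length $l_k > 0$ and density $\rho_k(t)$. Its onramp holds $q_k(t)$ cars, receives the external demand $w_k(t)$ and releases cars at the metering rate $r_k(t)$. A constant fraction $\bar\beta_k \in (0,1]$ of the traffic leaving the cell stays on the mainline and forms the flow $\phi_k(t)$, while the rest takes an offramp. With sampling time $\Delta t > 0$, the conservation laws are
\begin{subequations} \label{eq:conservation}
\begin{align}
l_k \rho_k(t+1) &= l_k \rho_k(t) + \Delta t \left( \phi_{k-1}(t) + r_k(t) - \phi_k(t)/\bar\beta_k \right), \label{eq:density} \\
q_k(t+1) &= q_k(t) + \Delta t \left( w_k(t) - r_k(t) \right). \label{eq:queue}
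\end{align}
\end{subequations}
The flows are determined by the external mainline demand $w_0(t)$, the demand functions $d_k$ and the supply functions $s_k$:
\begin{equation} \label{eq:flows}
\begin{aligned}
\phi_0(t) &= w_0(t), \\
\phi_k(t) &= \min\{ d_k(\rho_k(t)),\, s_{k+1}(\rho_{k+1}(t)) \} \qquad (1 \leq k < n), \\
\phi_n(t) &= d_n(\rho_n(t)).
\end{aligned}
\end{equation}
This model is called the \emph{monotonic CTM} if it satisfies the following assumption.

\begin{assumption} \label{ass:ctm}
Each cell has a jam density $\bar\rho_k$ and a critical density $\rho_k^c \in (0,\bar\rho_k)$. The function $d_k : [0,\bar\rho_k] \to \mathbb{R}_+$ is nondecreasing, vanishes at $0$ and attains its maximum at $\rho_k^c$. The function $s_k : [0,\bar\rho_k] \to \mathbb{R}_+$ is nonincreasing, vanishes at $\bar\rho_k$ and attains its maximum at $\rho_k^c$. They are Lipschitz continuous with constants $c_k^d$ and $c_k^s$ such that
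\begin{equation} \label{eq:sampling}
\Delta t \, c_k^d \leq \bar\beta_k l_k , \qquad \Delta t \, c_k^s \leq l_k .
\end{equation}
\end{assumption}

In particular, $\phi_k(t)$ never exceeds the \emph{capacity} $F_k$, where $F_k := \min\{ d_k(\rho_k^c), s_{k+1}(\rho_{k+1}^c) \}$ for $k < n$ and $F_n := d_n(\rho_n^c)$. The queues and the metering rates are subject to the bounds
\begin{align}
0 &\leq q_k(t) \leq \bar q_k , \label{eq:queue_bounds} \\
0 &\leq r_k(t) \leq \bar r_k . \label{eq:rate_bounds}
\end{align}
A cell without an onramp is described by $\bar q_k = \bar r_k = w_k(t) = 0$.

Fix an initial state satisfying \eqref{eq:queue_bounds} and external demands with $0 \leq w_k(t) \leq \bar r_k$ at every onramp. By a \emph{trajectory} we mean a solution of \eqref{eq:conservation} and \eqref{eq:flows} for these data that satisfies the queue bounds \eqref{eq:queue_bounds}. A trajectory is \emph{feasible} if it also satisfies the rate bounds \eqref{eq:rate_bounds}. With $N(t) := \sum_{k=1}^n ( l_k \rho_k(t) + q_k(t) )$ denoting the number of cars in the system, the ramp metering problem is to
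\begin{equation} \label{eq:problem}
\text{minimize} \quad \TTS := \Delta t \sum_{t=0}^{T} N(t) \quad \text{over all feasible trajectories.}
\end{equation}

\begin{remark}
Onramp flows and $w_0$ are not limited by supply, so the equations alone do not confine $\rho_k(t)$ to $[0,\bar\rho_k]$. We extend $d_k$ and $s_k$ beyond this interval by their values at its endpoints, which preserves monotonicity, the maxima and the Lipschitz constants. Imposing $0 \leq \rho_k(t) \leq \bar\rho_k$ as a constraint instead would only remove competitors, so Theorem \ref{thm:main} covers that reading of the model as well.
\end{remark}

\section{A distributed controller} \label{sec:controller}

By \eqref{eq:density}, the metering rate that brings cell $k$ to its critical density in one step is
\begin{equation*}
r_k^c(t) := \frac{l_k}{\Delta t} \left( \rho_k^c - \rho_k(t) \right) + \frac{\phi_k(t)}{\bar\beta_k} - \phi_{k-1}(t) .
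\end{equation*}
By \eqref{eq:queue}, the queue bounds hold at time $t+1$ exactly when $r_k(t)$ lies in the interval
\begin{equation*}
I_k(t) := \left[ w_k(t) + \frac{q_k(t) - \bar q_k}{\Delta t} ,\; w_k(t) + \frac{q_k(t)}{\Delta t} \right] .
\end{equation*}
Its left endpoint fills the onramp and its right endpoint empties it. The \emph{best-effort controller} of \cite{srl} chooses the rate nearest to $r_k^c(t)$ in $I_k(t) \cap [0,\bar r_k]$, an interval that contains $w_k(t)$. The \emph{relaxed best-effort controller} chooses the nearest rate in $I_k(t)$, and may therefore violate \eqref{eq:rate_bounds}. Both require the model, but use only current, local measurements.

\section{Sufficient optimality conditions} \label{sec:conditions}

The optimality conditions allow a cell to hold a flow below capacity only if its onramp has no cars, or no space, left to contribute.

\begin{definition} \label{def:nonrestrictive}
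Cell $k$ is \emph{nonrestrictive} at time $t$ if both of the following hold:
\begin{itemize}
\item[(i)] if $\phi_k(t) = d_k(\rho_k(t)) < F_k$, then $q_k(t) = 0$;
\item[(ii)] if $k \geq 2$ and $\phi_{k-1}(t) = s_k(\rho_k(t)) < F_{k-1}$, then $q_k(t) = \bar q_k$.
\end{itemize}
\end{definition}

This is \cite[Definition 1]{srl}, written as two implications. We place no condition on the external flow $\phi_0$, which can only weaken the hypothesis below. Cells without an onramp are always nonrestrictive. We can now state and prove the main theorem of \cite{srl}.

\begin{theorem}[Schmitt, Ramesh and Lygeros] \label{thm:main}
Let Assumption \ref{ass:ctm} hold, and consider a trajectory on which all cells are nonrestrictive at all times $t \in \{1,\dots,T-1\}$. Then this trajectory minimizes $N(t)$ among all trajectories, for every $t \in \{0,\dots,T\}$. In particular, it minimizes TTS, and it solves problem \eqref{eq:problem} if it is feasible.
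\end{theorem}

\begin{proof}
Take any competing trajectory and mark its variables with a tilde. Define the \emph{lead} of the given trajectory over the competitor by
\begin{equation*}
z_k(t) := \Delta t \sum_{\tau=0}^{t-1} \big( \phi_k(\tau) - \tilde\phi_k(\tau) \big), \qquad k \in \{0,\dots,n\},
\end{equation*}
so that $z_0 \equiv 0$. Adding \eqref{eq:density} and \eqref{eq:queue} cancels the metering rate. Summing over time and subtracting the two trajectories then gives, at every time and for $1 \leq k \leq n$,
\begin{equation} \label{eq:identity}
l_k ( \tilde\rho_k - \rho_k ) + ( \tilde q_k - q_k ) = z_k / \bar\beta_k - z_{k-1} .
\end{equation}
It suffices to show that $z(t) \geq 0$ for all $t$. Indeed, since $\bar\beta_k \leq 1$, summing \eqref{eq:identity} over the cells then yields
\begin{equation*}
\tilde N - N \geq \sum_{k=1}^n ( z_k - z_{k-1} ) = z_n \geq 0 .
\end{equation*}

We use induction on $t$. The common initial state determines the flows at time $0$, so $z(0) = z(1) = 0$. Suppose that $z(t) \geq 0$ for some $t \in \{1,\dots,T-1\}$, fix $k \geq 1$, and omit the argument $t$. The claim $z_k(t+1) \geq 0$ reads
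\begin{equation*}
\Delta t \, ( \tilde\phi_k - \phi_k ) \leq z_k .
\end{equation*}
It is immediate if $\tilde\phi_k \leq \phi_k$. Otherwise $\phi_k < \tilde\phi_k \leq F_k$, so Definition \ref{def:nonrestrictive} applies to whichever term determines $\phi_k$ in \eqref{eq:flows}.
\begin{itemize}
\item[(i)] If $\phi_k = d_k(\rho_k)$, then $q_k = 0 \leq \tilde q_k$. Also $d_k(\rho_k) < \tilde\phi_k \leq d_k(\tilde\rho_k)$, so $\tilde\rho_k > \rho_k$, and
\begin{equation*}
\Delta t \, ( \tilde\phi_k - \phi_k )
\leq \Delta t \, c_k^d \, ( \tilde\rho_k - \rho_k )
\overset{\eqref{eq:sampling}}{\leq} \bar\beta_k l_k ( \tilde\rho_k - \rho_k )
\overset{\eqref{eq:identity}}{\leq} z_k - \bar\beta_k z_{k-1}
\leq z_k .
\end{equation*}
\item[(ii)] If $k < n$ and $\phi_k = s_{k+1}(\rho_{k+1})$, then $q_{k+1} = \bar q_{k+1} \geq \tilde q_{k+1}$. Also $s_{k+1}(\rho_{k+1}) < \tilde\phi_k \leq s_{k+1}(\tilde\rho_{k+1})$, so $\tilde\rho_{k+1} < \rho_{k+1}$, and
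\begin{equation*}
\Delta t \, ( \tilde\phi_k - \phi_k )
\leq \Delta t \, c_{k+1}^s ( \rho_{k+1} - \tilde\rho_{k+1} )
\overset{\eqref{eq:sampling}}{\leq} l_{k+1} ( \rho_{k+1} - \tilde\rho_{k+1} )
\overset{\eqref{eq:identity}}{\leq} z_k - z_{k+1} / \bar\beta_{k+1}
\leq z_k .
\end{equation*}
\end{itemize}
Hence $z(t+1) \geq 0$, which completes the induction.
\end{proof}

The two estimates have a simple meaning. To produce a larger flow, the competitor needs more cars just upstream of the boundary, or more free space just downstream. The onramps cannot give it an advantage, because on the nonrestrictive trajectory the relevant onramp is already empty, or already full. Any advantage therefore comes from cars that it has failed to move across this same boundary earlier. By \eqref{eq:sampling}, it can make up at most this deficit in one step.

As in \cite[Lemma 4 and Corollary 1]{srl}, the theorem applies to the controllers of Section \ref{sec:controller}.

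\begin{corollary} \label{cor:best_effort}
Under Assumption \ref{ass:ctm}, the relaxed best-effort controller minimizes TTS among all trajectories, so its cost is a lower bound for problem \eqref{eq:problem}. If its rates satisfy \eqref{eq:rate_bounds} at all times, then the best-effort controller solves \eqref{eq:problem}.
\end{corollary}

\begin{proof}
Apply the relaxed controller. If $d_k(\rho_k(t+1)) < F_k$, then $\rho_k(t+1) < \rho_k^c$, so $r_k(t) < r_k^c(t)$. Thus $r_k(t)$ is the right endpoint of $I_k(t)$, and $q_k(t+1) = 0$. If $k \geq 2$ and $s_k(\rho_k(t+1)) < F_{k-1}$, then $\rho_k(t+1) > \rho_k^c$, so $r_k(t) > r_k^c(t)$. Thus $r_k(t)$ is the left endpoint, and $q_k(t+1) = \bar q_k$. All cells are therefore nonrestrictive from time $1$ on, and Theorem \ref{thm:main} applies. If the rates also satisfy \eqref{eq:rate_bounds}, the two controllers make the same choice at every step.
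\end{proof}

\section{Conclusions} \label{sec:conclusions}

We have derived the optimality of nonrestrictive ramp metering in the monotonic CTM from the identity \eqref{eq:identity} and a single induction. The metering rates are absent from this identity, which explains why the argument does not depend on how a competitor chooses them or on what it knows about future demand. The scope of the theorem is the same as in \cite{srl}. Concavity of the fundamental diagram is not needed, but monotonicity is used, so models with a capacity drop are not covered. The conditions are only sufficient, and under the rate bounds \eqref{eq:rate_bounds} there may be no feasible trajectory that satisfies them.

\begin{thebibliography}{11}

\bibitem{adan}
I.~Adan and J.~van der Wal.
Monotonicity of the throughput of a closed queueing network in the number of jobs.
\emph{Operations Research}, 37(6):953--957, 1989.

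\bibitem{como}
G.~Como, E.~Lovisari, and K.~Savla.
Convexity and robustness of dynamic traffic assignment and freeway network control.
\emph{Transportation Research Part B}, 91:446--465, 2016.

\bibitem{daganzo}
C.~F. Daganzo.
The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory.
\emph{Transportation Research Part B}, 28(4):269--287, 1994.

\bibitem{gomes}
G.~Gomes and R.~Horowitz.
Optimal freeway ramp metering using the asymmetric cell transmission model.
\emph{Transportation Research Part C}, 14(4):244--262, 2006.

\bibitem{jafari}
S.~Jafari and K.~Savla.
A decentralized optimal feedback flow control approach for transport networks.
arXiv:1805.11271, 2018.

\bibitem{newell}
G.~F. Newell.
A simplified theory of kinematic waves in highway traffic, part I: General theory.
\emph{Transportation Research Part B}, 27(4):281--287, 1993.

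\bibitem{alinea}
M.~Papageorgiou, H.~Hadj-Salem, and J.-M. Blosseville.
ALINEA: A local feedback control law for on-ramp metering.
\emph{Transportation Research Record}, 1320:58--64, 1991.

\bibitem{sl}
M.~Schmitt and J.~Lygeros.
An exact convex relaxation of the freeway network control problem with controlled merging junctions.
\emph{Transportation Research Part B}, 114:1--25, 2018. arXiv:1710.09216.

\bibitem{srl}
M.~Schmitt, C.~Ramesh, and J.~Lygeros.
Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model.
arXiv:1611.06766, 2016.

\bibitem{tsoucas}
P.~Tsoucas and J.~Walrand.
Monotonicity of throughput in non-Markovian networks.
Technical Report ISR TR 1988-96, University of Maryland, 1988.

\bibitem{zhang}
L.~Zhang and D.~Levinson.
Optimal freeway ramp control without origin--destination information.
\emph{Transportation Research Part B}, 38:869--887, 2004.

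\end{thebibliography}

\end{document}
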